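# Lower and Upper Bounds for Locating Polynomially Structured Fourier Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bittens, Zhang and Iwen gave a sparse FFT for periodic functions of bandwidth $N$ whose frequencies are the values of $n$ unknown integer polynomials at $1,\dots,B$. It takes more than $nB$ samples to find these frequencies. We study how far randomized algorithms can improve this step when the goal is a set of $O(nB)$ frequencies that misses only a small constant amount of energy. We assume fixed degree, Gaussian sample noise of fixed variance, and bounded normalized fourth moments of the function and its coefficients. For large $B$ and $N$, we prove that $\Omega(n\sqrt{B/\log B})$ samples are necessary, even adaptively, and that this is sharp up to factors logarithmic in $N$. If the polynomials are monic and $B$ exceeds a fixed power of $n\log N$, then $(n\log N)^{O(1)}$ samples and operations suffice, however large $B$ is.

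## 1 Introduction

We consider $2\pi$-periodic functions of the form

$$f(x)=\sum_{\omega\in S}c_\omega e^{i\omega x},\qquad S=\bigcup_{j=1}^n S_j,\qquad S_j=\{P_j(1),\dots,P_j(B)\}.\tag{1}$$

Here $d<B<N$, and the $P_j$ are unknown nonconstant integer polynomials of degree at most $d$. Their coefficients and the elements of $S$ lie in $(-\lceil N/2\rceil,\lfloor N/2\rfloor]$. Bittens, Zhang and Iwen [2] call such functions *$P(n,d,B)$-structured sparse*. They recover them deterministically with $Bd^2n^3\log^{O(1)}N$ samples and operations, and they save a factor $n$ for monic polynomials. They also ask whether this structure can speed up randomized algorithms.

Recovery consists of locating the frequencies and estimating their coefficients. There can be $nB$ coefficients, so the second task has cost at least linear in $B$. The frequencies, however, are described by only $O(nd\log N)$ bits. We show that, for functions that are not concentrated in time or in frequency, the cost of locating them is of order $\sqrt B$ in general, up to logarithms. For monic polynomials it does not grow with $B$ at all.

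### 1.1 Related Work: Sparse Fourier Transforms and Hidden Polynomials

Sparse Fourier transforms for unstructured supports include the randomized algorithms of [6, 11, 14] and the deterministic ones of [18]. Multiband signals are treated in [4]. For $n$ blocks of length $B$, Cevher, Kapralov, Scarlett and Zandieh [5] prove that nonadaptive recovery needs $\Omega(nB\log(N/nB))$ samples, and they give an adaptive algorithm that goes below this bound. Their hard signals are concentrated in time. All of these methods use a number of samples at least linear in the sparsity. We know of no earlier algorithm that locates the support (1) from $o(B)$ noisy samples.

Square root bounds are known for related tasks. They occur in lower bounds for order finding [7] and for testing Fourier sparsity on the Boolean cube [10, 24]. They also occur in the estimation of explained variance in regression [15]. Our lower bound compares two Gaussian ensembles, as does the nonadaptive bound of Yaroslavtsev and Zhou [24]. Our general upper bound uses a quadratic statistic, as in [15].

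The monic algorithm draws on a different literature. Heath-Brown's square sieve [12] detects squares through their residues modulo small primes. Russell and Shparlinski [20] use Weil's bound to recover a polynomial over a fixed finite field from its quadratic character values, and Kopparty [16] gives a polynomial-time algorithm for that problem. In our setting the arguments of the polynomials are hidden, and only a weighted mixture of their values is accessible.

### 1.2 Notation and Setup

We write $[B]=\{1,\dots,B\}$. Norms of functions refer to the uniform probability measure on $[0,2\pi]$. The *energy* of $U\subset\mathbb Z$ is $\mu(U)=\sum_{\omega\in U}|c_\omega|^2$, where $c_\omega=0$ outside $S$. As in [2], coefficients in $S$ may vanish. For $0<\varepsilon\le1$, a set $\widehat S$ is an *$\varepsilon$-cover* if $\mu(S\setminus\widehat S)\le\varepsilon$.

For $\Lambda\ge1$, we call $f$ *$\Lambda$-spread* if

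$$\|f\|_2\le1,\qquad \sum_\omega|c_\omega|^4\le\frac{\Lambda}{nB},\qquad \|f\|_4^4\le\Lambda.$$

The test signals of [2] have $nB$ coefficients of equal magnitude with independent uniform phases. After normalization they satisfy $\mathbb E\|f\|_4^4\le2$, so they are $\Lambda$-spread with probability at least $1-2/\Lambda$. For nonlinear monic polynomials, Lemma 2.7 bounds $\|f\|_4$ for arbitrary phases.

A *sample* at $x$ returns

$$Y(x)=f(x)+\eta(x)+\zeta.$$

The perturbation $\eta$ is a fixed function with absolutely summable Fourier series and $\|\eta\|_4\le1$. The noise $\zeta$ is a centered circular complex Gaussian of variance $\sigma^2\le1$, drawn afresh for each sample. The upper bounds allow $\sigma=0$. If $f$ is $\Lambda$-spread and $x$ is uniform, Minkowski's inequality gives

$$\mathbb E|Y(x)|^4\le256\Lambda.\tag{2}$$

Algorithms know $n,d,B,N,\Lambda,\varepsilon$. Runtimes count arithmetic operations and draws from elementary distributions.

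### 1.3 Results

Our first result is a special case of Theorem 3.2.

**Theorem 1.1.** *There is an absolute constant $c>0$ with the following property. Let $B\ge1/c$, $N>2(4nB^2)^d$, $\sigma>0$ and $\eta=0$. Suppose that a randomized, possibly adaptive algorithm finds a $\frac15$-cover of size at most $cnB^2$, with probability at least $2/3$, for every $100$-spread function (1). Then it takes at least*

$$c\,\sigma^2 n\sqrt{B/\log B}$$

*samples in the worst case.*

For fixed $d$ and $\sigma$ this is sharp up to factors logarithmic in $N$.

**Theorem 1.2.** *Let $f$ in (1) be $\Lambda$-spread and let $\|\eta\|_2\le\varepsilon/20$. From*

$$O_{d,\Lambda,\varepsilon}\Big(n\sqrt{B\log(nB)\log N}+n\log N\Big)$$

*samples at independent uniform points one can find, with probability at least $0.9$, $n$ polynomials of degree at most $d$ whose values on $[B]$ form an $\varepsilon$-cover.*

The decoder in Theorem 1.2 is an exhaustive search. For monic polynomials, both the sample complexity and the runtime become independent of $B$.

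**Theorem 1.3.** *For each $d$ there is a constant $C_d$ with the following property. Put $L=\Lambda n^2\varepsilon^{-2}\log N$. Let $f$ in (1) be $\Lambda$-spread with all $P_j$ monic, and assume that $B\ge C_dL^3$ and $\|\eta\|_2\le\varepsilon/(C_dn)$. Then Algorithm 1 takes $O_d(L^3\log^2N)$ nonadaptive samples and $O_d(L^{O(d)})$ operations. With probability at least $0.9$, it returns $O_d(n/\varepsilon)$ monic polynomials of degree at most $d$ whose values on $[B]$ contain every $S_j$ with $\mu(S_j)\ge\varepsilon/n$. In particular, these values form an $\varepsilon$-cover.*

For example, suppose that the $P_j$ are monic and nonlinear, that $\|f\|_2=1$, and that all coefficients on $S$ have equal magnitude and arbitrary phases. Since $|S_j|\ge B/d$, we may take $\varepsilon=1/d$ and, by Lemma 2.7, $\Lambda=O_d(n^3\log^{d^2}N)$. Under the stated conditions on $B$ and $\eta$, the algorithm then describes a set of size $O_d(nB)$ containing *all* of $S$ in time $(n\log N)^{O_d(1)}$.

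Allowing a superset is necessary when $\sigma>0$. Deleting one coefficient of magnitude $(nB)^{-1/2}$ changes the law of $m$ samples by relative entropy $m/(\sigma^2nB)$. Determining the nonzero coefficients exactly therefore takes $\Omega(\sigma^2nB)$ samples.

**Corollary 1.4.** *Under the hypotheses of Theorem 1.3, a further $O_d(nB/\varepsilon^2)$ nonadaptive samples and $O_{d,\varepsilon}(nB\log(nB))$ operations give estimates with $\sum_\omega|\widehat c_\omega-c_\omega|^2\le2\varepsilon$, with probability at least $0.8$.*

For fixed $d,\Lambda,\varepsilon$ and $B$ above a sufficiently high power of $n\log N$, the whole transform thus costs as much as one FFT of length $O(nB)$. This answers the question of [2] on randomized runtimes for spread monic inputs at constant accuracy. The guarantees in [2] are stronger in other respects: they are deterministic, need no spread assumption, and bound the error in terms of the perturbation.

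### 1.4 Techniques and Overview

The lower bound uses the polynomials $(py+b)^d$ with a random prime $p$ and a random residue $b$. By the large sieve, linear statistics of a random residue class have small variance. A second order expansion of the Gaussian likelihood turns this into a bound on relative entropy, and a martingale argument handles adaptivity.

The algorithm of [2] hashes frequencies modulo primes larger than $B$, so that few of them collide. We use primes much smaller than $B$ and read the polynomials off the collisions. For instance, the energy of $y^2+c$ modulo $q$ sits on the translate of the squares by $c$. We construct test functions that detect each monic polynomial modulo $q$, cannot be cancelled by the other polynomials, and produce few false candidates. The construction uses the monodromy at infinity, as in Fried's work [9] on the reducibility of $R(x)-P(y)$.

The candidate lists are combined by Chinese remainder decoding in the manner of Boneh [3]. A search over frequency windows, following [1, 17], finds the range of arguments of each polynomial.

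Section 2 collects the tools. Section 3 proves Theorems 1.1 and 1.2. Section 4 proves Theorem 1.3 and Corollary 1.4.

## 2 Preliminaries

We use the following known results.

**Theorem 2.1 (Large Sieve [13, Ch. 7]).** *If $J$ is an interval of integers, then*

$$\sum_{\substack{q\le Q\\ q\text{ prime}}}\ \sum_{l=1}^{q-1}\Big|\sum_{z\in J}a_ze^{2\pi ilz/q}\Big|^2\le(|J|+Q^2)\sum_{z\in J}|a_z|^2.$$

**Theorem 2.2 (Weil, see [22]).** *An absolutely irreducible polynomial in $\mathbb F_q[x,y]$ of degree at most $d$ has $q+O_d(\sqrt q)$ zeros in $\mathbb F_q^2$.*

**Theorem 2.3 (Polynomial Lüroth Theorem [21, Ch. 1]).** *Let $R\in\mathbb F_q[y]$ be nonconstant. Every field between $\mathbb F_q(R(y))$ and $\mathbb F_q(y)$ has the form $\mathbb F_q(H(y))$, where $R=G\circ H$ for polynomials $G,H$.*

**Theorem 2.4 (Coppersmith, Howgrave-Graham, May; see [8, Theorem 1.1]).** *Let $F$ be monic of degree $\ell$ modulo an integer $\Pi>1$, and let $0<\beta\le1$. All integers $w$ with $|w|\le\Pi^{\beta^2/\ell}$ and $\gcd(F(w),\Pi)\ge\Pi^\beta$ can be found in time polynomial in $\ell$ and $\log\Pi$.*

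**Lemma 2.5 (Median of Means [19]).** *There is an absolute constant $C_0$ such that the following holds. Let $Z$ be real with $\mathbb EZ^2\le s^2$, let $u\ge1$, and let $h\ge C_0u$. The median of means of $h$ independent copies of $Z$, in $\Theta(u)$ groups, is within $C_0s\sqrt{u/h}$ of $\mathbb EZ$ with probability at least $1-e^{-u}$.*

**Lemma 2.6 (Matrix Chernoff Bound [23]).** *Let $\mathbf M$ be a sum of independent positive semidefinite matrices, each of dimension and norm at most $k$. If $A\ge8\|\mathbb E\mathbf M\|$, then $\mathbb P(\|\mathbf M\|>A)\le ke^{-A/k}$.*

The next lemma shows that nonlinear monic supports prevent concentration in time. It is a version of the classical divisor argument for fourth moments of Weyl sums, uniform in the coefficients of the polynomials.

**Lemma 2.7.** *If all $P_j$ in (1) are monic of degree at least $2$, then*

$$\|f\|_4^4=O_d\Big(n^3B(\log B)^{d^2}\sum_\omega|c_\omega|^4\Big).$$

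*Proof.* Split $f=\sum_jf_j$ into parts with disjoint spectra contained in the $S_j$. Since $\|f\|_4^4\le n^3\sum_j\|f_j\|_4^4$, it suffices to treat $\sum_{y\in[B]}a_ye^{iP(y)x}$ for one polynomial $P$. Expand the fourth power and use $|a_{y_1}\cdots a_{y_4}|\le\frac14\sum_s|a_{y_s}|^4$. By symmetry, it remains to show that for each fixed $y_1$ the equation

$$P(y_1)-P(y_3)=P(y_4)-P(y_2)$$

has $O_d(B(\log B)^{d^2})$ solutions in $[B]^3$.

There are at most $dB$ solutions with $y_4=y_2$. If $h=y_4-y_2\ne0$, then $h$ divides $P(y_3)-P(y_1)$. This leaves at most $2B\varrho(|h|)$ values of $y_3$, where $\varrho(h)$ is the proportion of residues modulo $h$ that are roots of $P-P(y_1)$. Given $h$ and $y_3$, there are at most $d$ values of $y_2$, because $P(y+h)-P(y)$ is nonconstant.

The function $\varrho$ is multiplicative. If $p^k$ divides $P(y)-P(y_1)$, then, as $P$ is monic, $y-z$ has valuation at least $k/d$ for one of the roots $z\in\overline{\mathbb Q}_p$ of $P-P(y_1)$. Hence $\varrho(p^k)\le dp^{-\lceil k/d\rceil}$. Mertens' estimate now gives

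$$\sum_{h\le B}\varrho(h)\le\prod_{p\le B}\Big(1+\frac{d^2}{p-1}\Big)=O_d\big((\log B)^{d^2}\big).\qquad\square$$

## 3 Bounds for Polynomially Structured Sparse Functions

### 3.1 Adaptive Sampling of Gaussian Functions

All Gaussians in this section are centered and circular. Let $\omega_1,\dots,\omega_Z$ be integers, let $v>0$, and let $f_*$ be a Gaussian trigonometric polynomial. For $u\in[-1,\infty)^Z$ put

$$f_u(x)=f_*(x)+\sum_{z=1}^Z\xi_ze^{i\omega_zx},$$

where the $\xi_z$ are Gaussians of variance $v(1+u_z)$, independent of each other and of $f_*$. Fix a deterministic adaptive algorithm taking $m$ samples, with $\eta=0$ and $\sigma>0$. Let $\mathbb P_u$ be the law of its samples of $f_u$.

**Lemma 3.1.** *Let $u$ be random with finitely many values. Assume that $\mathbb Eu=0$ and that $\mathbb E|\sum_zu_za_z|^2\le\beta\|a\|_2^2$ for all $a\in\mathbb C^Z$. Then*

$$\mathbb E_u\,\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_u)\le\frac{\beta v^2Zm^2}{\sigma^4}.$$

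*Proof.* A vector $Y\in\mathbb C^m$ of samples determines the query points $x_1,\dots,x_m$. Let $\Sigma_u\succeq\sigma^2I$ be the covariance matrix of noisy samples of $f_u$ at these points, regarded as fixed. With $V_{sz}=e^{i\omega_zx_s}$ we have

$$\Delta:=\Sigma_u-\Sigma_0=vV\operatorname{diag}(u)V^*.$$

Given $f_u$, the density of $Y$ is the product of the noise densities at $Y_s-f_u(x_s)$. Integrating over $f_u$ shows that $\mathbb P_u$ has density

$$p_u(Y)=\pi^{-m}(\det\Sigma_u)^{-1}\exp(-Y^*\Sigma_u^{-1}Y).\tag{3}$$

Put $w=\Sigma_0^{-1}Y$. We have $\log\det(\Sigma_0^{-1}\Sigma_u)\le\operatorname{tr}(\Sigma_0^{-1}\Delta)$ and

$$\Sigma_u^{-1}-\Sigma_0^{-1}=-\Sigma_0^{-1}\Delta\Sigma_0^{-1}+\Sigma_0^{-1}\Delta\Sigma_u^{-1}\Delta\Sigma_0^{-1}.$$

Therefore

$$\log\frac{p_0(Y)}{p_u(Y)}\le\operatorname{tr}(\Sigma_0^{-1}\Delta)-w^*\Delta w+\sigma^{-2}\|\Delta w\|_2^2.$$

For fixed $Y$, the first two terms are linear in $u$ and have mean zero. Moreover, $(\Delta w)_s=v\sum_zu_zV_{sz}(V^*w)_z$. It follows that

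$$\mathbb E_u\log\frac{p_0(Y)}{p_u(Y)}\le\frac{\beta v^2m}{\sigma^2}\|V^*w\|_2^2.\tag{4}$$

Now let $Y$ have law $\mathbb P_0$. Write $\Sigma_0=\mathbf L\mathbf L^*$ for the Cholesky factorization. The first $s$ rows of $\mathbf L^{-1}$ depend only on $x_1,\dots,x_s$, hence only on $Y_1,\dots,Y_{s-1}$. Formula (3) for $s$ and $s-1$ samples shows that $(\mathbf L^{-1}Y)_s$ is standard Gaussian given $Y_1,\dots,Y_{s-1}$. If $V_z$ is the $z$th column of $V$, then

$$(V^*w)_z=\sum_s\overline{(\mathbf L^{-1}V_z)_s}\,(\mathbf L^{-1}Y)_s$$

is a sum of martingale differences. Thus $\mathbb E|(V^*w)_z|^2=\mathbb E\,V_z^*\Sigma_0^{-1}V_z\le m/\sigma^2$. Sum over $z$ and insert the result into (4). $\square$

### 3.2 The Lower Bound

The following theorem also shows that the cost must grow with the leading coefficients. Theorem 1.1 is the case $K=B$.

**Theorem 3.2.** *There is an absolute constant $c>0$ with the following property. Let $B\ge1/c$, let $2\le K\le B$ be an integer, and let $N>2(4nKB)^d$, $\sigma>0$ and $\eta=0$. Consider the $100$-spread functions (1) whose polynomials have degree exactly $d$ and leading coefficients in $[1,(2K)^d]$. Suppose that a randomized adaptive algorithm with at most $m$ samples finds a $\frac15$-cover of size at most $cnKB$ for each of them, with probability at least $2/3$. Then*

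$$m\ge c\,\sigma^2n\sqrt{K/\log K}.$$

*Proof.* Put $Z=KB$ and $v=1/(2nZ)$, and let $\mathcal P$ be the set of primes in $(K,2K]$. Independently for each $j$, choose $p_j\in\mathcal P$ and then $b_j\in[p_j]$ uniformly. Define

$$\omega_{j,z}=(2(j-1)Z+z)^d,\qquad P_j(y)=\big(2(j-1)Z+b_j+p_j(y-1)\big)^d,$$

$$J_j=\{\omega_{j,z}:z\in[Z]\},\qquad A_j=\{\omega_{j,z}:z\in[Z],\ z\equiv b_j \bmod p_j\}.$$

The $J_j$ are disjoint, and $A_j\subset P_j([B])$. The coefficients of $P_j$ and its values on $[B]$ are at most $(4nZ)^d<N/2$ in absolute value. Give the frequencies in $A_j$ independent Gaussian coefficients of variance $vp_j\le1/(nB)$, and set all other coefficients to zero.

Conditionally on the $p_j$ and $b_j$, the mean of $\|f\|_2^2$ is within $1/B$ of $1/2$, and its variance is at most $1/(nB)$. Also $\mathbb E\sum|c_\omega|^4\le2/(nB)$ and $\mathbb E\|f\|_4^4\le2$. For large $B$, the inequalities of Chebyshev and Markov show that $f$ is $100$-spread with $\|f\|_2^2\ge2/5$ with probability at least $0.9$.

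We may assume that the algorithm always takes $m$ samples and that its output always satisfies $|\widehat S|\le cnZ$. Its guarantee gives $\mathbb E\mu(\widehat S)\ge0.9\cdot\frac23\cdot\frac15=0.12$. By Cauchy–Schwarz,

$$\sum_j\mathbb E|\widehat S\cap A_j|\ge\frac{(0.12)^2}{\mathbb E\sum|c_\omega|^4}\ge0.007\,nB.\tag{5}$$

Fix the algorithm's random choices so that (5) still holds.

For a given $j$, consider a second experiment in which *all* frequencies of $J_j$ receive coefficients of variance $v$, while everything else is unchanged. Denote its expectation by $\mathbb E^{(j)}$. Conditionally on the parameters with index different from $j$, the two experiments are $\mathbb P_u$ and $\mathbb P_0$, where

$$u_z=p_j\mathbf 1_{z\equiv b_j\ (p_j)}-1=\sum_{l=1}^{p_j-1}e^{2\pi il(z-b_j)/p_j}.$$

We have $\mathbb Eu=0$. Averaging over $b_j$ and applying Theorem 2.1 gives

$$\mathbb E\Big|\sum_zu_za_z\Big|^2=\frac1{|\mathcal P|}\sum_{p\in\mathcal P}\sum_{l=1}^{p-1}\Big|\sum_za_ze^{2\pi ilz/p}\Big|^2\le\frac{5Z}{|\mathcal P|}\|a\|_2^2.$$

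By Lemma 3.1 and Pinsker's inequality, the joint laws of the parameters and the samples in the two experiments differ in total variation by at most

$$\tau=\frac{m}{\sigma^2n\sqrt{|\mathcal P|}}.$$

In the second experiment $\widehat S$ is independent of $A_j$, and each element of $J_j$ belongs to $A_j$ with probability at most $1/K$. Both $|\widehat S\cap A_j|/B$ and $|\widehat S\cap J_j|/Z$ lie in $[0,1]$. Hence

$$\mathbb E\frac{|\widehat S\cap A_j|}{B}\le\mathbb E^{(j)}\frac{|\widehat S\cap J_j|}{Z}+\tau\le\mathbb E\frac{|\widehat S\cap J_j|}{Z}+2\tau.$$

Summing over $j$ and using (5) gives $0.007\le c+2\tau$. Thus $\tau\ge0.003$ when $c\le0.001$. The theorem follows from Chebyshev's estimate $|\mathcal P|=\Omega(K/\log K)$. $\square$

### 3.3 A Nearly Matching Upper Bound

*Proof of Theorem 1.2.* Put $\theta=\varepsilon/20$ and $\kappa=16\sqrt\Lambda/\theta$. Replace every sample $Y$ by $\widetilde Y=Y\mathbf 1_{|Y|\le\kappa}$, and let $g(x)=\mathbb E[\widetilde Y(x)\mid x]$. By (2), $\|g-f-\eta\|_2\le\theta$, so $\|g-f\|_2\le2\theta$. Writing $g_U$ for the part of $g$ with frequencies in $U$, we obtain

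$$\big|\|g_U\|_2^2-\mu(U)\big|\le5\theta\qquad\text{for every }U.\tag{6}$$

Let $\mathcal U$ be the family of all supports allowed in (1). It has at most $N^{n(d+1)}$ members. Take two independent batches of $h$ uniform samples, and denote the first by $(x_s,\widetilde Y_s)$. Put

$$u=n(d+1)\log N+5,\qquad A=8h+nB\log(100nB).$$

Call $U\in\mathcal U$ *regular* if $\sum_s|\varphi(x_s)|^2\le A\|\varphi\|_2^2$ for every $\varphi$ with frequencies in $U$. The decoder can check this condition. By Lemma 2.6, the true support $S$ is regular with probability at least $0.99$.

For regular $U$ define

$$T_U=\operatorname{Re}\frac1h\sum_s\widetilde Y_s\overline{g_U(x_s)}.$$

We first compare $T_U$ with $\|g_U\|_2^2$, the unconditional mean of each summand. Split the summands according to whether $|g_U(x_s)|>\sqrt{A/u}$. By regularity and $\|g_U\|_2\le2$, the large summands contribute at most $4\kappa\sqrt{Au}/h$ to $T_U$. Their contribution to the mean is at most $4\kappa\sqrt{u/A}$, which is no larger because $A\ge h$. The remaining summands are bounded by $\kappa\sqrt{A/u}$ and have variance at most $4\kappa^2$. Bernstein's inequality and a union bound over $\mathcal U$ give, with probability at least $1-2e^{-5}$,

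$$\big|T_U-\|g_U\|_2^2\big|=O(\kappa\sqrt{Au}/h)\qquad\text{for all regular }U.\tag{7}$$

The second batch estimates $T_U$. From the first batch form

$$\varphi_U(x)=\frac1h\sum_s\widetilde Y_s\sum_{\omega\in U}e^{i\omega(x-x_s)}.$$

For regular $U$,

$$\|\varphi_U\|_2^2=\frac1h\sum_s\widetilde Y_s\overline{\varphi_U(x_s)}\le\kappa\sqrt{A/h}\,\|\varphi_U\|_2.$$

Conditionally on the first batch, a fresh value of $\operatorname{Re}\big(\widetilde Y(x)\overline{\varphi_U(x)}\big)$ therefore has mean $T_U$ and second moment at most $\kappa^4A/h$. By Lemma 2.5, with probability at least $1-e^{-5}$ we obtain estimates satisfying

$$|\widehat T_U-T_U|=O(\kappa^2\sqrt{Au}/h)\qquad\text{for all regular }U.\tag{8}$$

For $h$ as in the theorem, with a sufficiently large constant, the errors in (7) and (8) are each at most $\theta$. Together with (6), this gives $|\widehat T_U-\mu(U)|\le7\theta$. Output polynomials generating a regular $U$ that maximizes $\widehat T_U$. Since $S$ is regular, $\mu(U)\ge\mu(S)-14\theta\ge\mu(S)-\varepsilon$. $\square$

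## 4 Algorithm for Functions with Monic Generating Polynomials

### 4.1 Test Functions Modulo a Prime

Let $q\equiv1\bmod d!$ be prime. Let $\mathcal M_q$ be the set of monic polynomials over $\mathbb F_q$ of degree $r\in[d]$ whose coefficient of $y^{r-1}$ is zero. For a monic integer polynomial $P=y^r+by^{r-1}+\cdots$, write $\overline P\in\mathcal M_q$ for the reduction of $P(y-b/r)$. Integer shifts of the variable do not change $\overline P$.

**Definition 4.1.** For $G,R\in\mathcal M_q$, write $G\preceq R$ if $R=G\circ H$ for some monic $H$. This implies $G=R$ or $\deg G<\deg R$. Define $\phi_R:\mathbb F_q\to\mathbb Z$ recursively by

$$\#\{y\in\mathbb F_q:R(y)=\nu\}=\sum_{G\preceq R}\phi_G(\nu).$$

We also regard $\phi_R$ as a $q$-periodic function on $\mathbb Z$.

Thus $\phi_y=1$, and $\phi_{y^2+c}(\nu)$ is the Legendre symbol of $\nu-c$. The recursion matters for composite polynomials. Without it, the values of $y^2$ would correlate with those of $(y^2+c)^2$ for every $c$.

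**Lemma 4.2.** *There are a constant $C\ge1$, depending only on $d$, and nonnegative integers $\lambda_q(R,P)$ such that, for all $R,P\in\mathcal M_q$:*

1. *$|\phi_R|\le C$;*
2. *$\big|\frac1q\sum_{y\in\mathbb F_q}\phi_R(P(y))-\lambda_q(R,P)\big|\le Cq^{-1/2}$;*
3. *$\lambda_q(P,P)\ge1$;*
4. *$\sum_{G\in\mathcal M_q}\lambda_q(G,P)\le C$.*

*Proof.* Put $D=d!$, $\mathbb K=\mathbb F_q((s^{-1}))$ and $t=s^D$. For $R\in\mathcal M_q$ of degree $r$, the polynomial $R(y)-t$ is irreducible over $\mathbb F_q(t)$. By Hensel's lemma it has $r$ roots in $\mathbb K$, one with leading term $\zeta s^{D/r}$ for each $r$th root of unity $\zeta\in\mathbb F_q$. Let $\xi_R$ be the root with $\zeta=1$. Let $\Gamma$ be the Galois group over $\mathbb F_q(t)$ of the field generated by all these roots, for all $R$. Let $\Gamma_R$ be the stabilizer of $\xi_R$.

We first show that

$$\Gamma_R\subset\Gamma_G\quad\Longleftrightarrow\quad G\preceq R.\tag{9}$$

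If $R=G\circ H$ with $H$ monic, then $H(\xi_R)=\xi_G$ by comparison of leading terms. Conversely, suppose that $\xi_G\in\mathbb F_q(\xi_R)$. It is integral over the polynomial ring $\mathbb F_q[\xi_R]$, which contains $t$, so $\xi_G=H(\xi_R)$ for a polynomial $H$. Then $R=G\circ H$, and the leading terms show that $H$ is monic. This proves (9). In particular, $\Gamma_R$ determines $R$.

Every subgroup containing $\Gamma_R$ equals $\Gamma_G$ for some $G\preceq R$. To see this, apply Theorem 2.3 to its fixed field, and replace $H$ by an affine function of $H$ so that $H$ is monic and $G\in\mathcal M_q$.

Let $\Gamma$ act on $\mathbb C^\Gamma$ by left translation. Let $V_R$ be the subspace of functions invariant under right translation by $\Gamma_R$. This is the permutation representation on the roots of $R(y)-t$. Multiplying $s$ by a primitive $D$th root of unity defines an element $\gamma_0\in\Gamma$ that permutes these roots in a single cycle. Its eigenvalues on $V_R$ are therefore the complex $r$th roots of unity, each occurring once. Hence no irreducible representation occurs twice in $V_R$, and $V_R$ is the direct sum of all its irreducible subspaces.

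For an irreducible subspace $E\subset\mathbb C^\Gamma$, let $\Gamma_E$ be the group of right translations fixing every element of $E$. Then $E\subset V_R$ exactly when $\Gamma_R\subset\Gamma_E$. Let $V_R^\circ$ be the sum of those $E$ with $\Gamma_E=\Gamma_R$. The preceding paragraphs give

$$V_R=\bigoplus_{G\preceq R}V_G^\circ.\tag{10}$$

A primitive $r$th root of unity is an eigenvalue of $\gamma_0$ on $V_R$, but not on any $V_G$ with $\deg G<r$. Thus $V_R^\circ\ne0$ for every $R$. It follows that (10) has at most $d$ summands, and assertion 1 follows by induction on the degree.

Define

$$\lambda_q(R,P)=\dim\operatorname{Hom}_\Gamma(V_R^\circ,V_P)\in\{0,\dots,d\}.$$

Assertion 3 is immediate. For assertion 4, let $\Gamma_0$ be the kernel of the action on $V_P$, a normal subgroup of index at most $d!$. If $\lambda_q(G,P)>0$, then $\Gamma_0$ acts trivially from the left on some irreducible $E$ with $\Gamma_E=\Gamma_G$. By normality it also acts trivially from the right, so $\Gamma_0\subset\Gamma_G$. At most $2^{d!}$ subgroups contain $\Gamma_0$, which proves assertion 4.

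Finally, $\dim\operatorname{Hom}_\Gamma(V_R,V_P)$ is the number of orbits of $\Gamma_P$ on the roots of $R(y)-t$. By Gauss's lemma, this is the number of irreducible factors of $R(x)-P(y)$ in $\mathbb F_q[x,y]$. These factors are distinct. The function field of each embeds in $\mathbb K$, in which $\mathbb F_q$ is algebraically closed, so each factor is absolutely irreducible. Theorem 2.2, Bézout's theorem and (10) give

$$\frac1q\#\{(x,y):R(x)=P(y)\}=\sum_{G\preceq R}\lambda_q(G,P)+O_d(q^{-1/2}).$$

The left side equals $\sum_{G\preceq R}\frac1q\sum_y\phi_G(P(y))$. Assertion 2 follows by induction on $\deg R$. $\square$

### 4.2 Measurements

From now on assume the hypotheses of Theorem 1.3, with $C$ as in Lemma 4.2.

**Definition 4.3 (Parameters).** Let $X$ be the least power of two exceeding $16(d+1)N(2N)^d$. Put

$$\delta=\frac\varepsilon n,\qquad \ell=\Big\lceil\frac{8000d^3C}{\delta}\Big\rceil,\qquad M=\Big\lceil40\Lambda\Big(\frac{64C}\delta\Big)^2+16(d+1)\ell\log_2X\Big\rceil.$$

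Let $Q$ be the least integer for which $(Q,2Q]$ contains $M$ primes congruent to $1$ modulo $d!$. Let $\mathcal Q$ be a set of $M$ such primes.

We have $M=O_d(L)$, and the prime number theorem for progressions gives $M\le Q=O_d(M\log M)$. For sufficiently large $C_d$, the hypotheses therefore imply

$$Q^2\le B,\qquad 3C\|\eta\|_2\le\delta/64.\tag{11}$$

A *window* is a function

$$\psi_{W,a}(\omega)=\max\{0,\,1-|\omega-a|/W\},$$

where $W\le X$ is a power of two, $a\in W\mathbb Z$ and $|a|\le X$. For fixed $W$ the windows sum to at most $1$. For $q\in\mathcal Q$ and $R\in\mathcal M_q$ define the *score*

$$\Phi_q(\psi,R)=\sum_\omega|c_\omega|^2\psi(\omega)\phi_R(\omega).$$

**Lemma 4.4.** *From $O_d(L^3\log^2N)$ nonadaptive samples one obtains estimates $\widehat\Phi$ such that, with probability at least $0.9$,*

$$|\widehat\Phi_q(\psi,R)-\Phi_q(\psi,R)|\le\delta/32\qquad\text{for all }\psi,q,R.\tag{12}$$

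*Each estimate can be evaluated in $O_d(L^{O(d)})$ operations.*

*Proof.* Fix $W$ and $q$. Independently draw $x\in[0,2\pi]$ and $l\in[q]$ uniformly, and draw $\theta$ from the Fejér density, for which $\mathbb Ee^{ik\theta}=\max\{0,1-|k|/W\}$ for integers $k$. Consider

$$Z=Y(x+\theta+2\pi l/q)\,\overline{Y(x)}\,e^{-ia\theta}\sum_{\nu\in\mathbb F_q}\phi_R(\nu)e^{-2\pi il\nu/q}.$$

The two sample points do not depend on $a$ or $R$. By orthogonality, $\mathbb EZ$ is the score for $\psi_{W,a}$ with $f+\eta$ in place of $f$. It differs from $\Phi_q(\psi_{W,a},R)$ by at most $3C\|\eta\|_2\le\delta/64$. By (2), Cauchy–Schwarz and Parseval's identity, $\mathbb E|Z|^2\le256\Lambda C^2q$.

There are $N^{O_d(1)}$ triples $(\psi,q,R)$. Apply Lemma 2.5 to $\operatorname{Re}Z$ with $O_d(\Lambda Q\delta^{-2}\log N)=O_d(LQ)$ repetitions for each of the $O_d(M\log N)$ pairs $(W,q)$. A union bound gives (12), and $Q=O_d(L\log N)$ gives the sample count. The functions $\phi_R$ can be tabulated by enumeration in $O_d(Q^{O(d)})$ operations. $\square$

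For the analysis, partition $S$ into sets $T_j\subset S_j$, and put $\alpha_j(\psi)=\sum_{\omega\in T_j}|c_\omega|^2\psi(\omega)$. Call $q\in\mathcal Q$ *good for $\psi$* if

$$\Big|\Phi_q(\psi,R)-\sum_j\alpha_j(\psi)\lambda_q(R,\overline{P_j})\Big|\le\frac\delta{32}\qquad\text{for all }R\in\mathcal M_q.\tag{13}$$

**Lemma 4.5.** *For every such partition and every window, at least $7M/8$ primes are good.*

*Proof.* For each $\omega\in T_j$ choose one $y\in[B]$ with $P_j(y)=\omega$, and put $w_j(y)=|c_\omega|^2\psi(\omega)$. Set $w_j=0$ elsewhere, and define

$$E_j(q)=\sum_{l=1}^{q-1}\Big|\sum_yw_j(y)e^{2\pi ily/q}\Big|^2.$$

We have $\Phi_q(\psi,R)=\sum_j\sum_yw_j(y)\phi_R(P_j(y))$. Expand $\phi_R\circ P_j$ in additive characters modulo $q$. Its constant coefficient is within $Cq^{-1/2}\le\delta/64$ of $\lambda_q(R,\overline{P_j})$, and its coefficient vector has Euclidean norm at most $C$. Hence, for every $R$, the left side of (13) is at most

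$$\frac\delta{64}+C\sum_j\sqrt{E_j(q)}.$$

By Cauchy–Schwarz, Theorem 2.1 and (11),

$$\sum_{q\in\mathcal Q}\Big(\sum_j\sqrt{E_j(q)}\Big)^2\le n(B+4Q^2)\sum_\omega|c_\omega|^4\le5\Lambda.$$

So at most $5\Lambda(64C/\delta)^2\le M/8$ primes fail to be good. $\square$

### 4.3 Reconstruction of the Polynomials

Call a monic integer polynomial of degree $r\in[d]$ *reduced* if its coefficient of $y^{r-1}$ lies in $\{0,\dots,r-1\}$ and all its coefficients have absolute value less than $X/2$.

**Lemma 4.6.** *Let $\mathcal L_q\subset\mathcal M_q$, for $q\in\mathcal Q$, be lists of size at most $\ell$. In $O_d(L^{O(1)})$ operations one can find all reduced $R$ such that $\overline R\in\mathcal L_q$ for at least $M/2$ primes $q$.*

*Proof.* Try each degree $r$ and each value $b\in\{0,\dots,r-1\}$ of the second coefficient. Let $\Pi=\prod_{q\in\mathcal Q}q$. The Chinese remainder theorem gives a monic $F$ of degree $\ell$ modulo $\Pi$ with

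$$F(w)\equiv w^{\ell-|\mathcal L_q|}\prod_{G\in\mathcal L_q}\big(w-G(X+b/r)\big)\pmod q\qquad(q\in\mathcal Q).$$

If $R$ has these values of $r,b$ and $\overline R\in\mathcal L_q$, then $q$ divides $F(R(X))$. Each required $R$ therefore satisfies

$$\gcd(F(R(X)),\Pi)\ge Q^{M/2}\ge\Pi^{1/4},\qquad |R(X)|\le X^{d+1}\le\Pi^{1/(16\ell)}.$$

Theorem 2.4 with $\beta=1/4$ finds $R(X)$, and its balanced digits in base $X$ are the coefficients of $R$. Finally, check each candidate against the lists. $\square$

It remains to find the arguments at which a candidate is evaluated. For $k\in\mathbb Z$ put $y_k=kB+1$ and $I_k=\{kB+1,\dots,kB+2B\}$. Let $\Delta(R,k)\ge1$ be the diameter of $R(I_k)$. We say that $\psi_{W,a}$ *fits* $(R,k)$ if

$$4\Delta(R,k)\le W<8\Delta(R,k),\qquad |R(y_k)-a|\le W/2.$$

**Lemma 4.7.** *If a window fitting $(R,k)$ is positive at $\omega$, then $y_k$ lies within $60dB$ of a complex root of $R-\omega$. For given $R$ and $\omega$, this happens for at most $121d^2$ values of $k$.*

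*Proof.* The hypothesis gives $|R(y_k)-\omega|<3W/2<12\Delta(R,k)$. Suppose that all roots are farther than $60dB$ from $y_k$. Factoring $R-\omega$ shows that, for $y\in I_k$,

$$\Big|\frac{R(y)-\omega}{R(y_k)-\omega}-1\Big|\le\Big(1+\frac1{30d}\Big)^d-1<\frac1{24}.$$

Then $\Delta(R,k)<|R(y_k)-\omega|/12$, a contradiction. Each root accounts for at most $120d+1$ values of $k$. $\square$

Taking $\omega=a$, we can find all $k$ for which a given window fits $(R,k)$ by approximating the roots of $R-a$. Each diameter is computed from the endpoints of $I_k$ and the integers adjacent to real roots of $R'$. Standard root isolation does this in time polynomial in $\log X$.

**Algorithm 1 (Support Location for Monic Polynomials)**

1. Take the samples of Lemma 4.4. Fix $q_0\in\mathcal Q$, and set $\mathcal A=\{0\}$ and $\mathcal O=\emptyset$.
2. For $W=X,X/2,\dots,4$:
   - (a) Delete from $\mathcal A$ every $a$ with $\widehat\Phi_{q_0}(\psi_{W,a},y)<\delta/8$.
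   - (b) For each remaining $a$ and each $q\in\mathcal Q$, form $\mathcal L_q=\{G\in\mathcal M_q:\widehat\Phi_q(\psi_{W,a},G)\ge\delta/8\}$. Replace any list longer than $\ell$ by the empty list.
   - (c) For each remaining $a$, apply Lemma 4.6 to its lists. For each polynomial $R$ found, add to $\mathcal O$ all pairs $(R,k)$ that $\psi_{W,a}$ fits.
   - (d) Replace $\mathcal A$ by $\mathcal A+\{-W/2,0,W/2\}$.
3. Output $R(y+kB)$ and $R(y+kB+B)$ for all $(R,k)\in\mathcal O$.

### 4.4 Results for Monic Generating Polynomials

*Proof of Theorem 1.3.* Lemma 4.4 gives the sample count. Assume (12) throughout. By (12) and (13), if $q$ is good for $\psi$ and $G$ passes the threshold in step 2(b), then

$$\sum_j\alpha_j(\psi)\lambda_q(G,\overline{P_j})\ge\delta/16.\tag{14}$$

By assertion 4 of Lemma 4.2, at most $16C/\delta\le\ell$ polynomials pass. Thus no list at a good prime is discarded.

*Runtime.* Since $\phi_y=1$, a window surviving step 2(a) satisfies $\sum_\omega|c_\omega|^2\psi(\omega)\ge3\delta/32$. At most $11/\delta$ windows survive at each scale. Each requires $O_d(MQ^d)$ score evaluations and one application of Lemma 4.6. The total cost is $O_d(L^{O(d)})$. We stop the algorithm if it exceeds this bound, which can happen only when (12) fails.

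*Coverage.* Fix $j$ with $\mu(S_j)\ge\delta$, and choose the partition so that $T_j=S_j$. Write $P_j=y^r+by^{r-1}+\cdots$, and put

$$s=\lfloor b/r\rfloor,\qquad R(y)=P_j(y-s),\qquad k=\lfloor s/B\rfloor.$$

Then $S_j\subset R(I_k)$ and $\overline R=\overline{P_j}$. The coefficients of $R$ and its values on $I_k$ are at most $(d+1)N(2N)^d<X/16$ in absolute value. Hence $R$ is reduced and $8\Delta(R,k)<X$.

Let $W\ge4\Delta(R,k)$. If $|R(y_k)-a|\le W/2$, then $\psi_{W,a}\ge1/4$ on $S_j$, so $a$ survives step 2(a). Such a center is present at $W=X$, namely $a=0$. Whenever one is present, step 2(d) supplies one for the next scale. The algorithm therefore examines a window $\psi$ that fits $(R,k)$ and has $\alpha_j(\psi)\ge\delta/4$.

At each prime good for $\psi$, the nonnegativity of $\lambda_q$ and assertion 3 of Lemma 4.2 give

$$\widehat\Phi_q(\psi,\overline R)\ge\frac\delta4-\frac\delta{16}>\frac\delta8.$$

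There are at least $7M/8$ such primes. So step 2(c) finds $R$ and adds $(R,k)$ to $\mathcal O$. The two corresponding output polynomials cover $R(I_k)\supset S_j$.

*Output size.* Fix any partition, and suppose that $\mathcal O$ contains $\ell$ distinct pairs. For each of these, choose a window $\psi_{R,k}$ that produced it. At least $M/2-M/8=3M/8$ primes satisfy (14) with $G=\overline R$ and $\psi=\psi_{R,k}$.

From these primes, remove those modulo which $R$ is congruent to a different polynomial among the chosen pairs. Two distinct reduced polynomials are congruent modulo at most $\log_2X$ primes. We therefore remove at most $\ell\log_2X\le M/8$ primes, and at least $M/4$ remain for each pair.

Some prime $q$ thus remains for at least $\ell/4$ pairs. The distinct polynomials in these pairs are incongruent modulo $q$. At most $d$ of them have the same $\overline R$, since $\overline R$ and the second coefficient determine $R$ modulo $q$. For each $R$, Lemma 4.7 gives $\sum_k\alpha_j(\psi_{R,k})\le121d^2\mu(T_j)$. Summing (14) over these pairs and using assertion 4 of Lemma 4.2, we obtain

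$$\frac{\ell\delta}{64}\le\sum_j dC\cdot121d^2\mu(T_j)\le121d^3C.$$

This contradicts the choice of $\ell$. Hence fewer than $2\ell=O_d(n/\varepsilon)$ polynomials are returned. The sets $S_j$ that are not covered have total energy at most $n\delta=\varepsilon$. $\square$

For the coefficients we use the usual hashing estimator of randomized sparse Fourier transforms (compare [11]).

*Proof of Corollary 1.4.* Suppose that Algorithm 1 succeeds. Let $\widehat S$ be its cover, and let $k=2\ell B\ge|\widehat S|$. For a large absolute constant $C'$, put $m=\lceil C'k/\varepsilon\rceil$, and let $m'$ be the least power of two exceeding $C'm/\sqrt\varepsilon$. Draw $x$ and $\alpha$ independently and uniformly from $[0,2\pi]$. For $\omega\in\widehat S$, let $\theta_\omega$ be a multiple of $2\pi/m'$ nearest to $\omega\alpha$, and set

$$\widehat c_\omega=\frac{e^{-i\omega x}}m\sum_{s=0}^{m-1}Y(x+s\alpha)e^{-is\theta_\omega}.$$

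Set $\widehat c_\omega=0$ elsewhere. The sample points do not depend on $\widehat S$, and one FFT of length $m'$ evaluates all the sums.

Let $c'_\omega$ be the coefficients of $f+\eta$, and put $D(\theta)=\frac1m\sum_{s<m}e^{is\theta}$. Apart from centered noise of variance $\sigma^2/m$,

$$\widehat c_\omega=\sum_{\omega'}c'_{\omega'}e^{i(\omega'-\omega)x}D(\omega'\alpha-\theta_\omega).$$

The summands are orthogonal as functions of $x$. For $\omega'=\omega$, the factor $D$ is within $\pi m/m'$ of $1$. For $\omega'\ne\omega$, its argument is within $\pi/m'$ of the uniform angle $(\omega'-\omega)\alpha$. Since $|D(\theta)|\le\min\{1,\pi/(m|\theta|)\}$ on $[-\pi,\pi]$, its mean square is then $O(1/m)$. Consequently,

$$\mathbb E\sum_{\omega\in\widehat S}|\widehat c_\omega-c'_\omega|^2=O\big((m/m')^2+k/m\big)\le\varepsilon/40.$$

The sum is at most $\varepsilon/4$ with probability at least $0.9$. As $\|\eta\|_2^2\le\varepsilon/4$, the squared error on $\widehat S$ with respect to the $c_\omega$ is then at most $\varepsilon$. The frequencies outside $\widehat S$ contribute at most another $\varepsilon$. $\square$

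## 5 Conclusion

For spread functions of fixed degree, at fixed accuracy and noise level, locating a polynomially structured support takes $n\sqrt B$ samples up to logarithmic factors once $B$ and $N$ are large. For monic polynomials and large $B$, the cost drops to a power of $n\log N$, and coefficient estimation dominates the transform.

Several questions remain. We do not know an efficient decoder attaining Theorem 1.2, nor whether Theorem 1.1 holds for exact samples. Theorem 1.3 requires $\|\eta\|_2=O_d(\varepsilon/n)$, and we have not optimized its powers of $n$ and $\log N$. It would also be interesting to decide whether monicity can be replaced by the weaker condition, considered in [2], that the nonconstant coefficients of each polynomial are coprime.
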